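# TREE-G: A Strict Hierarchy of Subsets and the Hardness of Separating Two Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

TREE-G is a decision tree model for graphs in which a split may use a vertex subset computed by an earlier split. Its authors showed that one level of subsets is stronger than none, and that TREE-G separates a pair of graphs that Graph Neural Networks (GNNs) cannot. We extend both results to an infinite hierarchy. For every $t\ge1$ we construct two connected 8-regular graphs on $16(t+1)$ vertices, without features, that are separated with $t$ nested subsets and walks of length at most 3. No GNN separates them. Neither does any TREE-G with fewer levels, whatever its size and walk lengths. The largest nesting depth needed on $n$ vertices is therefore $\Theta(n)$. We also show that deciding whether some TREE-G separates two given graphs is NP-complete for every fixed positive bound on the walk length. Finally, GNNs separate some graphs that no TREE-G separates, so the two models are incomparable.

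## 1 Introduction

Decision trees work well on tabular data, and the vertices of a graph often carry such data. TREE-G, due to Bechler-Speicher, Globerson and Gilad-Bachrach [1], adapts decision trees to this setting. Each split-node propagates a feature along walks that are restricted by a vertex subset. It then cuts this subset in two and offers both parts to its descendants.

The analysis of expressive power in [1] rests on two examples. Lemma 4.3 of [1] gives two graphs, on four vertices with two features, that can be separated only with subsets. Lemma 4.4 of [1] gives two regular graphs that GNNs cannot separate, and that TREE-G separates by counting triangles. The first example needs a single subset and the second needs none.

This work asks what is gained by nesting subsets. Walks of unrestricted length already reach across a connected graph, so one might expect a few levels to exhaust the power of the model. We show that every level adds power, even on regular graphs without features.

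The key idea is to stack layers of vertices so that linear propagation carries information across only one layer, however long the walk. Thresholding converts that information into a form that can cross the next layer. A second idea uses the fact that cuts are irreversible. Revealing one part of a graph may force the tree to discard another, and such choices can encode a truth assignment.

**Our contributions** are: (1) a strict hierarchy in the nesting depth, of optimal order $\Theta(n)$, whose first level implies both lemmas of [1]; (2) NP-completeness of separability, and hardness of approximating the smallest separating tree within $n^{1-\varepsilon}$; (3) a comparison with GNNs for every bound on the walk length. We also show that a second pointer would make the model strictly stronger than GNNs.

## 2 Related Work

**Expressive Power on Graphs.** Message-passing GNNs have the separating power of color refinement, also called 1-WL [2, 3], which runs in almost linear time [4]. Walk counts alone are weaker than color refinement [5, 6]. Arvind et al. [7] study a hierarchy that iterates refinement over walk counts of all lengths, and Gai et al. [8] show that further iterations keep adding power. These are the closest hierarchy results we know. They do not give a hierarchy for TREE-G, which cannot simulate even ordinary color refinement (Theorem 4.4).

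Our constructions use known ideas. The parity gates come from Cai, Fürer and Immerman [9], and our layers are a variant of Grohe's one-way switches [10]. The additional work is to separate the graphs with one shrinking subset while controlling walks of every length.

**Decision Trees for Graph Learning.** We know of no result on the separating power of TREE-G beyond the two lemmas of [1]. Other models use decision trees within layers of message passing [11, 12], and our two-pointer variant is similar in spirit. Optimizing a decision tree over many examples is a classical NP-complete problem [13]. Our hardness result concerns only two examples and places no limit on the size of the tree.

## 3 TREE-G

This section recalls the model of [1].

### 3.1 Preliminaries

Graphs are finite, simple and undirected. A graph has a vertex set $V$, an adjacency matrix $A$, and features $f\in\mathbb R^V$, which include the constant feature $\mathbf 1$. It is *featureless* if it has no other feature. We write $\mathbf 1_S$ for the indicator of $S$ and $\odot$ for the entrywise product. The vector $c_d$ counts closed walks: $c_d(v)=(A^d)_{vv}$.

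A model *separates* two graphs if it gives them different outputs. An ensemble can do so only if one of its trees does, so our impossibility results cover ensembles. As in [1], GNN means message-passing GNN. We use the fact that some GNN separates two given graphs if and only if color refinement, started from the features, distinguishes them [2, 3].

### 3.2 The Split Function

A split-node uses a set $S\subseteq V$, a feature $f$, a walk length $d\ge0$ and a walk type. These determine a *signal* $\sigma$ and its domain.

| Walk type | Signal $\sigma$ | Domain |
|---|---|---|
| source | $A^d(\mathbf 1_S\odot f)$ | $V$ |
| cycle | $c_d\odot f$ | $S$ |
| target | $A^df$ | $S$ |
| target-source | $A^d(\mathbf 1_S\odot f)$ | $S$ |

A *query* on $S$ is the sum, mean, minimum or maximum of a signal over its domain, with value 0 on an empty domain. For example, $|S|$ is a query. The node routes the graph by comparing a query with a threshold $\theta$.

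### 3.3 Subsets Generation

The node also generates the sets $\{v\in S:\sigma(v)>\theta\}$ and $\{v\in S:\sigma(v)\le\theta\}$. When the query is a sum, $\theta/|S|$ replaces $\theta$ in these definitions. Each node uses either $V$ or a set generated by an ancestor to which it points.

We give $V$ *level* 0, and the sets generated from a set of level $i$ have level $i+1$. The *nesting depth* of a tree is the highest level used by any of its nodes. Thus TREE-G without subsets has nesting depth 0.

A *cut* specifies a walk type, a length, a feature, a threshold $\theta$ and a side. It replaces $S$ by its part with $\sigma>\theta$ or its part with $\sigma\le\theta$. A *chain* is a sequence of cuts starting from $V$. It *distinguishes* $G$ and $H$ if some query on the final set has different values in the two graphs.

Let $\operatorname{sep}_D(G,H)$ be the least length of a distinguishing chain when all walks, including those of the final query, have length at most $D$. It is infinite if no such chain exists. We allow $D=\infty$.

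## 4 Theoretical Properties of TREE-G

We state the results here and prove them in the Appendix. The first lemma reduces trees to chains.

**Lemma 4.1.** *Let $G,H$ have $n$ vertices, and restrict walks to length at most $D$. Some TREE-G separates $G$ and $H$ if and only if $t=\operatorname{sep}_D(G,H)$ is finite. In that case $t\le n$, the least nesting depth of a separating tree is $t$, and the least number of split-nodes is $t+1$. Both minima are attained by a tree in which every split-node below the root points to its parent.*

We turn to computational complexity. A single optimal split can be found efficiently [1, Lemma 4.2]. Deciding whether any sequence of splits succeeds is hard.

**Theorem 4.2.** *For every fixed integer $D\ge1$, it is NP-complete to decide whether two graphs with rational features are separated by some TREE-G with walks of length at most $D$. For $D=\infty$ the problem is NP-hard. Hardness holds even when the features are binary and both inputs have the same underlying graph, of maximum degree 8.*

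Our main result concerns the expressive power of subsets.

**Theorem 4.3.** *For every $t\ge1$ there are connected, featureless, 8-regular graphs $G_t,H_t$ on $16(t+1)$ vertices such that:*

1. *They are separated by a TREE-G of nesting depth $t$, with $t+1$ split-nodes and walks of length at most 3.*
2. *They are not separated by any TREE-G of nesting depth less than $t$, regardless of its size, pointers and walk lengths.*
3. *They are not separated by any GNN.*

The case $t=1$ gives Lemmas 4.3 and 4.4 of [1] with a single featureless pair. The number of vertices is optimal up to a constant factor, by Lemma 4.1. The walk length 3 is optimal by the next theorem.

Let $\mathrm{CR}_D$ be color refinement in which the initial color of $v$ consists of its features and the numbers $c_d(v)$ for $d\le D$. In a *two-pointer* TREE-G, a node may compute its signal from one available set and use it to partition another.

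**Theorem 4.4.** *Restrict walks to length at most $D\le\infty$.*

1. *Two-pointer TREE-G separates exactly the pairs distinguished by $\mathrm{CR}_D$.*
2. *Some pair is separated by a GNN and by no ordinary TREE-G.*

*Consequently, in separating power, TREE-G is strictly weaker than GNNs for $D\le2$ and incomparable with them for $D\ge3$. Two-pointer TREE-G is strictly stronger than GNNs for $D\ge3$.*

The experiments of [1] use $D\le2$. On simple undirected graphs, the gains reported there therefore cannot come from separating graphs that all GNNs confuse.

Finally, we combine these results.

**Corollary 4.5.**

1. *Let $n\ge32$ and $3\le D\le\infty$. The largest finite value of $\operatorname{sep}_D$ on $n$-vertex graphs lies between $\lfloor n/16\rfloor-1$ and $n$.*
2. *Let $D,D'\ge3$ and $t,t'\ge0$ be integers. Every pair separable within walk length $D$ and nesting depth $t$ is separable within $D'$ and $t'$ if and only if $D\le D'$ and $t\le t'$.*
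3. *Fix $3\le D\le\infty$ and $\varepsilon>0$. It is NP-hard to approximate the least number of split-nodes separating two $n$-vertex graphs within a factor $n^{1-\varepsilon}$, even if they are promised to be separable.*

A factor $n+1$ is trivial by Lemma 4.1, so the exponent in part 3 is optimal.

## 5 Conclusion

Each level of subsets gives TREE-G power that longer walks and larger ensembles cannot replace, and linearly many levels may be needed. Because one set both restricts the walks and is partitioned, TREE-G misses some pairs that GNNs separate, and its separability problem is NP-complete. With a second pointer, separability is decided by color refinement. These results concern what a tree can represent, rather than what greedy training finds. Our reduction uses a growing number of features, and we leave the complexity of the featureless case open.

## Appendix A: Proofs

Throughout, a vector defined on some of the vertices is extended by zero.

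### A.1 Proof of Lemma 4.1

Suppose that no chain of length at most $k$ distinguishes $G$ and $H$, and take a tree of nesting depth at most $k$. We show by induction along the route of $G$ that $H$ reaches the same node, and that the sets used there result from a common chain whose length is their level.

At such a node all queries agree, so both graphs move to the same child. The two sets also have the same size, so the scaled thresholds $\theta/|S|$ agree. Hence the generated sets result from one more common cut. (Empty sets generate empty sets.) The tree therefore does not separate the graphs. A tree with at most $k+1$ split-nodes has nesting depth at most $k$, so both lower bounds follow.

Conversely, take a distinguishing chain of length $t$. Realize its cuts by a path of split-nodes with maximum queries, each pointing to its parent. Attach each new node on the side taken by $G$. End with the distinguishing query and a threshold between its two values. Label the leaf of $G$ by 1 and all other leaves by 0. Then $H$ leaves the route of $G$ at the last node or earlier.

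Finally, take a shortest distinguishing chain with $t\ge1$, and let $S_0\supseteq\dots\supseteq S_t$ be its sets in $G$. For $i<t$, the corresponding set in $H$ has size $|S_i|$. If $|S_i|=|S_{i-1}|$ for some $1\le i<t$, then cut $i$ does nothing in either graph and could be omitted. Also $S_{t-1}\ne\emptyset$, since otherwise both final sets would be empty. Hence $t\le n$. ∎

### A.2 Proof of Theorem 4.2

For fixed $D$, a certificate is a chain of at most $n$ cuts and a query. Each threshold can be taken to be an entry of one of the two signals, or their least entry minus 1. These numbers have polynomial bit length, so the problem is in NP.

For hardness, let $\Phi$ be a 3-CNF formula with $N$ variables and $m\ge4$ clauses. We may assume that each clause is listed twice in a row, so that $C_j=C_{j+1}$ for odd $j$. We construct $G,H$ with

$$\operatorname{sep}_1(G,H)\le 2N+2m+3\ \text{ if $\Phi$ is satisfiable},\qquad \operatorname{sep}_\infty(G,H)=\infty\ \text{ otherwise}.$$

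**The graph.** Indices $j\in\{1,\dots,m\}$ are cyclic, and superscripts are bits. For each $j$ there are:

- a *wire* with vertices $y_j^0,y_j^1$;
- a *gate* with four vertices $g_j^{\alpha\beta}$, where $g_j^{\alpha\beta}$ is adjacent to $y_{j-1}^\alpha$ and $y_j^\beta$;
- for each of the three literal occurrences in $C_j$, a *block* of four *senders* $s^{\alpha\beta}$, where $s^{\alpha\beta}$ is adjacent to $g_j^{\alpha'\beta'}$ if and only if $\alpha\oplus\beta\ne\alpha'\oplus\beta'$.

The graph has $18m$ vertices and maximum degree 8. Two senders of equal parity in a block have the same neighbors. Hence the vectors $(-1)^\alpha$ and $(-1)^\beta$ on any block lie in $\ker A$.

Let $\tau_j$ swap the two vertices of wire $j$, flip $\beta$ in gate $j$, flip $\alpha$ in gate $j+1$, and flip $\alpha$ in the six blocks of $C_j$ and $C_{j+1}$. This is an automorphism of the underlying graph. So are rotations, permutations of the blocks of a clause, and swaps of equal-parity senders in a block. Together these act transitively on the senders. Thus $c_d$ has a common value $\kappa_d\ge0$ on all senders.

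**The features.** Each literal $\ell$ has two *literal features* $f_\ell,f'_\ell$. In $G$, on each block of $\ell$, set

$$f_\ell=\alpha,\qquad f'_\ell=\beta,\qquad f_{\bar\ell}=f'_{\bar\ell}=1.$$

All other values of literal features are 0. The remaining features are $\mathbf 1$, the indicator $h$ of the senders, and the indicator of the *marked* vertex $y_m^0$.

Obtain $H^{(j)}$ from $G$ by replacing the rule $f_\ell=\alpha$ with $f_\ell=1-\alpha$ on the three blocks of $C_j$. For $j<m$, the map $\tau_j$ is a feature-preserving isomorphism from $H^{(j)}$ to $H^{(j+1)}$. Put $H=H^{(1)}$.

**Satisfiable formulas.** Fix a satisfying assignment. For each true literal $\ell$, use two cuts with $d=0$ to delete $\{f_\ell=1\}$ and $\{f'_\ell=1\}$. Blocks of false literals disappear. Each block of a true literal keeps only $s^{00}$, except that in clause 1 of $H$ it keeps only $s^{10}$. Every clause keeps a sender.

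Next, keep the vertices where $A(\mathbf 1_S\odot h)\le0$. This deletes the neighbors of the surviving senders. Then delete the senders using $h$. Every gate now consists of $g_j^{00},g_j^{11}$, except that gate 1 of $H$ consists of $g_1^{01},g_1^{10}$. So the current set induces two cycles of length $2m$ in $G$, and one cycle of length $4m$ in $H$.

Delete the marked vertex. Then apply $2m$ times the cut that keeps vertices with more than one neighbor in the current set. This leaves $2m$ vertices in $G$ and none in $H$, so the size query distinguishes the graphs.

**Unsatisfiable formulas.** Fix any chain. Call a cut *diagonal* if it has $d=0$ or uses cycle walks. A diagonal cut with a literal feature $f$ has signal $\kappa_df$ on the current set. Unless $0\le\theta<\kappa_d$, it keeps everything or nothing. If $0\le\theta<\kappa_d$, it either keeps only vertices with $f=1$ or deletes them. In the last case, for $f\in\{f_\ell,f'_\ell\}$, we say that the cut *selects* $\ell$.

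For each variable, make true whichever of its two literals is selected first. Assign the variable arbitrarily if neither is selected. Since $\Phi$ is unsatisfiable, there is an odd $j$ such that $C_j=C_{j+1}$ is false. Note that $j<m$.

Let $U$ be the space of $\tau_j$-invariant vectors that are constant on each of the six blocks of these two clauses. Then $AU\subseteq U$. Indeed, for $x\in U$ the vector $Ax$ is $\tau_j$-invariant. On each of the six blocks it depends only on parity, and $\tau_j$ exchanges the parities.

*Claim. Every set $S$ produced by the chain in $G$ either contains only senders or satisfies $\mathbf 1_S\in U$.*

The set $V$ has the second property, and the first passes to subsets. So assume $\mathbf 1_S\in U$ and consider the next cut.

For every feature $f$, both $f$ and $\mathbf 1_S\odot f$ lie in $U+\ker A$. This is because they are $\tau_j$-invariant outside the six blocks, and on each of these blocks they equal a constant, $\alpha$ or $\beta$. Hence a non-diagonal cut has its signal in $U$. A diagonal cut with a non-literal feature thresholds $c_d\odot f$, which also lies in $U$. Thresholding a vector of $U$ preserves the second property.

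It remains to consider a diagonal cut with a literal feature. If it keeps everything, nothing, or only vertices with $f=1$, the claim holds. Otherwise it selects a literal $\ell$. It then deletes only senders, and $\tau_j$ fixes all senders outside the six blocks. The only danger is that it splits one of the six blocks, which must then be a block of $\ell$. But in that case $\ell$ is false, so an earlier cut selected $\bar\ell$ and deleted the whole block. This proves the claim.

We now compare $G$ with $H^{(j)}\cong H$. Let $P$ be the permutation matrix that flips $\beta$ in gate $j$ and $\alpha$ in the three blocks of $C_j$. The features of $H^{(j)}$ are the vectors $Pf$, where $f$ ranges over the features of $G$. Also $Pc_d=c_d$, because $P$ agrees with $\tau_j$ on every vertex it moves.

Define $u(y_j^\gamma)=(-1)^\gamma$, let $b=(-1)^\beta$ on gate $j$, and let $a=(-1)^\alpha$ on gate $j+1$. The permutation $P$ preserves all edges except those between gate $j$ and wire $j$. Direct calculation gives

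$$A-PAP=bu^\top+ub^\top,\qquad Au=a+b,\qquad Aa=Ab=2u.$$

Thus $Y=\operatorname{span}(a,b,u)$ is $A$-invariant, and so is $Y^\perp$, since $A$ is symmetric. On $Y^\perp$ we have $AP=PA$. Therefore

$$A^dPx=PA^dx\qquad\text{for all }x\in Y^\perp,\ d\ge0.\tag{1}$$

Vectors in $Y$ vanish on senders and change sign under $\tau_j$. Every feature is $\tau_j$-invariant off the senders. By the claim, $f$ and $\mathbf 1_S\odot f$ therefore lie in $Y^\perp$, for every feature $f$ and every set $S$ of the chain.

By (1) and $Pc_d=c_d$, every signal on $PS$ in $H^{(j)}$ is the image under $P$ of the corresponding signal on $S$ in $G$. Inductively, the chain produces $PS$ in $H^{(j)}$ whenever it produces $S$ in $G$. All queries then agree, so the chain does not distinguish the graphs. ∎

### A.3 Proof of Theorem 4.3

**The graphs.** The two graphs share a vertex set, which has two *sides*. Each side consists of layers $L_0,\dots,L_t$, and each layer is a copy of $\{0,1\}^3$. Write a vertex as $v=(w_0,w_1,e)$ and put $z=w_0\oplus w_1$. Primes refer to a second vertex $v'$. The edges are:

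- **(E1)** Within each copy of $L_0$, join $v,v'$ if $z\ne z'$.
- **(E2)** On each side, join $v\in L_j$ to $v'\in L_{j+1}$ if $w'_e=z$.
- **(E3)** Between the two copies of $L_t$, join $v,v'$ in $G_t$ if $e=e'$, and in $H_t$ if $z=z'$.

Each rule gives a 4-regular graph on the layers involved, so $G_t$ and $H_t$ are 8-regular. They are connected, because $L_0$ induces $K_{4,4}$, every later vertex has a neighbor in the preceding layer, and (E3) joins the sides. Color refinement does not distinguish featureless regular graphs of the same order and degree. This proves part 3.

**A chain of length $t$.** Without (E1) both graphs are bipartite, and $L_0$ itself contains no triangle. Hence every triangle has two vertices in $L_0$ and one in $L_1$.

A vertex $v'\in L_1$ has four neighbors in $L_0$: two with $(z,e)=(w'_0,0)$ and two with $(z,e)=(w'_1,1)$. It therefore lies in a triangle exactly when $z'=1$. In that case all four of these neighbors lie in triangles, and every vertex of $L_0$ has such a neighbor $v'$.

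Put $T_1=\{v\in L_1:z=0\}$ and $T_j=\{v\in L_j:w_0=w_1=0\}$ for $j\ge2$. Let $S_j$ consist of $T_j\cup L_{j+1}\cup\dots\cup L_t$ on both sides. The cut $c_3\le0$ produces $S_1$.

All vertices of $T_j$ have $z=0$, and half of them have each value of $e$. So for $1\le j<t$, in both graphs,

$$(A\mathbf 1_{S_j})(v)=\begin{cases}4&v\in T_j,\\[2pt] 4+\frac{|T_j|}{2}(2-w_0-w_1)&v\in L_{j+1},\\[2pt] 8&v\in L_i,\ i\ge j+2.\end{cases}$$

Since $|T_j|\in\{2,4\}$, keeping the values above $3+|T_j|$ turns $S_j$ into $S_{j+1}$. After $t$ cuts we reach $S_t$, the two copies of $T_t$. This set spans $|T_t|^2/2$ edges in $G_t$ and $|T_t|^2$ edges in $H_t$. The target-source sum with $d=1$ detects the difference, and Lemma 4.1 gives part 1.

**No shorter chain exists.** On a layer $L_j$, define

$$p_i=(-1)^{w_i},\qquad o_i=(-1)^z\,\mathbf 1[e=i]\qquad(i=0,1).$$

Put $I_j=\operatorname{span}(p_0,p_1)$ and $O_j=\operatorname{span}(o_0,o_1)$. These four vectors and the constant vector on the layer are pairwise orthogonal. The adjacency indicators of the three rules are

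$$\begin{aligned}
\text{(E1)}\quad&\tfrac12-\tfrac12(o_0+o_1)(v)\,(o_0+o_1)(v'),\\
\text{(E2)}\quad&\tfrac12+\tfrac12\,o_0(v)p_0(v')+\tfrac12\,o_1(v)p_1(v'),\\
\text{(E3)}\quad&\tfrac12+\tfrac12\,\chi(v)\chi(v').
\end{aligned}$$

Here $\chi=(-1)^e$ in $G_t$ and $\chi=(-1)^z$ in $H_t$. In either case $\chi$ is orthogonal to $I_t$ and to the constants.

It follows that the following mutually orthogonal spaces are $A$-invariant, and that $A$ vanishes on their orthogonal complement:

- the space $K$ of vectors that are constant on every layer;
- the spaces $O_j\oplus I_{j+1}$ for $0\le j<t$, on each side;
- the space $X$ spanned by the two copies of $\chi$.

Only the last summand differs between $G_t$ and $H_t$.

Let $F_j$ be the space of vectors that are constant on each layer of index greater than $j$. We establish two facts, for all $d\ge0$.

*(a) If $0\le j<t$ and $x\in F_j$, then $A^dx$ is the same in both graphs and lies in $F_{j+1}$.*

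This is clear for $d=0$. The vector $x$ is orthogonal to $X$ in both graphs, and to $O_i\oplus I_{i+1}$ for $i>j$. For $d\ge1$, only its components in $K$ and in $O_i\oplus I_{i+1}$ with $i\le j$ contribute to $A^dx$. These spaces lie in $F_{j+1}$, and the two adjacency matrices agree on them.

*(b) The vector $c_d$ is the same in both graphs and lies in $F_1$.*

Again assume $d\ge1$. We add the contributions of the invariant spaces to the diagonal of $A^d$.

- The contribution of $K$ is constant on layers.
- The contribution of $O_0\oplus I_1$ is supported on $L_0\cup L_1$.
- For $j\ge1$, the space $O_j\oplus I_{j+1}$ splits into two invariant planes, spanned by $o_i$ on $L_j$ and $p_i$ on $L_{j+1}$. On each plane, $Ao_i=2p_i$ and $Ap_i=4o_i$. The contribution is thus a multiple of $o_0^2+o_1^2=1$ on $L_j$, and a multiple of $p_0^2+p_1^2=2$ on $L_{j+1}$.
- On $X$, the matrix $A$ maps each copy of $\chi$ to 4 times the other. Since $\chi^2=1$, the contribution is constant on $L_t$ and does not depend on the choice of $\chi$.

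This proves (b).

Now fix a chain. We show by induction that after $j\le t-1$ cuts it produces the same set $S$ in both graphs, with $\mathbf 1_S\in F_j$. This holds for $j=0$. Given such a set, every signal is one of $A^d\mathbf 1_S$, $A^d\mathbf 1$ and $c_d$. By (a) and (b), it is the same in both graphs and lies in $F_{j+1}$. So the next cut produces a common set with indicator in $F_{j+1}$.

In particular, all queries agree after at most $t-1$ cuts. Lemma 4.1 gives part 2. ∎

### A.4 Proof of Theorem 4.4

**Part 1.** Run $\mathrm{CR}_D$ on the disjoint union of $G$ and $H$. It distinguishes them exactly when some stable color class has different sizes in the two graphs.

Suppose that all classes are balanced. The vectors that are constant on classes include the features and the $c_d$ with $d\le D$. They are closed under multiplication by $A$, entrywise products and thresholding. Inductively, along the route through a two-pointer tree, every set is a union of classes and every signal is constant on classes. All queries and scaled thresholds therefore agree, and both graphs reach the same leaf.

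Conversely, build a path of split-nodes as in Lemma 4.1, maintaining a partition of the disjoint union into available sets. Start with one part. Whenever a part is non-constant in a feature, in some $c_d$ with $d\le D$, or in the number of neighbors in some part, split it by a threshold. The last operation uses the second pointer. The process ends in an equitable partition that refines the initial colors, and hence refines the stable coloring. If a stable class is unbalanced, so is one of the parts, and its size separates the graphs.

**Part 2.** Take the graphs $G,H$ of Section A.2 for an unsatisfiable formula. No TREE-G separates them.

Run ordinary color refinement on their disjoint union. Each block has one sender at which exactly two literal features equal 1. It is $s^{00}$, except in clause 1 of $H$, where it is $s^{10}$. These senders form a union of color classes. So does the set $R$ of non-senders that are adjacent to none of them.

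As in Section A.2, $R$ induces two cycles of length $2m$ in $G$ and one cycle of length $4m$ in $H$. The vertices of $R$ with no path inside $R$ to a marked vertex also form a union of stable classes. There are $2m$ of them in $G$ and none in $H$. Thus color refinement distinguishes the graphs, and some GNN separates them.

**Consequences.** Since $c_0=\mathbf 1$, $c_1=0$ and $c_2$ is the degree vector, $\mathrm{CR}_D$ has the power of ordinary color refinement for $D\le2$. Parts 1 and 2 then show that TREE-G is strictly weaker than GNNs. For $D\ge3$, combine the two parts with Theorem 4.3. ∎

### A.5 Proof of Corollary 4.5

A chain acts independently on the components of a graph. Sections A.2 and A.3 prove their lower bounds by matching sets and signals through a bijection of the vertices. These lower bounds are therefore preserved under disjoint unions.

**Part 1.** The upper bound is in Lemma 4.1. For the lower bound, take $t=\lfloor n/16\rfloor-1$ and pad $G_t,H_t$ with isolated vertices. The chain of Section A.3 still distinguishes them, and no shorter chain does.

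**Part 2.** Sufficiency is immediate. If $t>t'$, use $G_t,H_t$. If $D>D'$, compare two disjoint $D$-cycles with one $2D$-cycle. For $d<D$, the count $c_d$ has the same value at all vertices of both graphs. By Theorem 4.4, walks of length at most $D'$ do not separate them. The values of $c_D$ differ by 2, so one split-node with $d=D$ does.

**Part 3.** Given $\Phi$, put $q=2N+2m+3$ and $t=q^{\lceil2/\varepsilon\rceil}$. Form $G\sqcup G_t$ and $H\sqcup H_t$, extend the non-constant features by zero, and add a feature indicating the second component. These graphs have $n=18m+16(t+1)=O(t)$ vertices and are computable in polynomial time. The new feature is constant on each component, so it affects neither lower bound.

One cut isolates either component. Hence the graphs are always separable, and $q+2$ split-nodes suffice if $\Phi$ is satisfiable. If $\Phi$ is unsatisfiable, every chain shorter than $t$ gives matching signals on both components, so at least $t+1$ split-nodes are needed. For large $q$, the ratio $(t+1)/(q+2)$ exceeds $n^{1-\varepsilon}$. ∎
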